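# A SUPERPOLYNOMIAL LOWER BOUND FOR SEMISMOOTH NEWTON METHODS WITH DYNAMIC KANZOW–KLEINMICHEL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Kleinmichel suggested improving their semismooth Newton method by a dynamic choice of the parameter $\lambda$ in their NCP-function. We prove a limit to such improvements. For every large $m$, we construct a linear complementarity problem with a positive definite, nonsymmetric matrix of order $n=O(m^4)$ on which the method, started at the origin, needs at least $2^m$ Newton steps to halve the error in the maximum norm. This holds for all parameters in $[0,4-1/m]$ and all stepsizes in $[0,1]$, even if they are chosen with hindsight and each component has its own parameter. The data have exponentially many digits, so the bound concerns the dimension and not the input length. The bound also holds for a second starting point, from which $n$ steps suffice for every P-matrix problem once the degenerate value $\lambda=4$ is admitted componentwise.

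**Key Words:** Linear complementarity problems, semismooth Newton methods, NCP-functions, dynamic parameters, iteration complexity, strong polynomiality.

## 1 Introduction

Given a P-matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* asks for the unique vector $x^*$ satisfying
$$x\ge0,\qquad w:=Mx+q\ge0,\qquad x^Tw=0 .$$
Kanzow and Kleinmichel [10] reformulate complementarity problems by means of the functions
$$\varphi_\lambda(a,b):=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad \lambda\in(0,4).$$
The value $\lambda=2$ gives the Fischer function, and the limit $\lambda=0$ gives $-2\min\{a,b\}$. Their implementation changes $\lambda$ within $(0,2]$ from one iteration to the next and uses a nonmonotone line search. They leave open how much a better dynamic choice of $\lambda$ can achieve.

We study this question for the following iteration. For each $i$, choose a parameter $\lambda_i$ and a generalized gradient $(-a_i,-b_i)\in\partial\varphi_{\lambda_i}(x_i,w_i)$. Solve
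$$a_i\Delta x_i+b_i[M\Delta x]_i=\varphi_{\lambda_i}(x_i,w_i),\qquad i=1,\dots,n,\tag{1}$$
and move to $x+t\Delta x$ with some $t\in[0,1]$. No descent condition is imposed, and the choices may depend on the solution.

We show that $2^{\Omega(n^{1/4})}$ steps can be necessary for strongly monotone problems whenever the parameters are bounded away from $4$. Thus no such parameter rule, combined with any line search on $[0,1]$, makes the iteration strongly polynomial. Our data are very large, but their size alone does not explain the bound. The value $\lambda=0$ is permitted, and the Newton path of the minimum function has at most $2^n$ linear pieces whatever the data are.

The closest earlier results concern $\lambda=0$ and particular stepsizes. Ben Gharbia and Gilbert [3] show that full steps can cycle for P-matrices. Dussault, Frappier and Gilbert [5] show that a family of stepsize rules, including that of Harker and Pang, can need $n$ iterations. Papadopoulos and Hintermüller [13] explain the growth of the number of full steps on discretized obstacle problems. Exponential bounds are known for specific pivoting methods [6, 12], and for strategy and policy iteration [7, 8], the latter being a semismooth Newton method with full steps. None of these results excludes shortcuts by other stepsizes or parameters. To our knowledge, no superpolynomial bound valid for all stepsizes in (1) has been published, even for $\lambda=0$.

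A bound for all pivot rules is known for a different method, the single-exchange active-set method in convex maximization [2]. Interior point methods solve our examples in time polynomial in the input length; see [11] for recent bounds.

We borrow three ideas. Running a smaller example twice is the classical source of exponential bounds, cf. [12]. A device that cannot close while the rest of the problem keeps changing is inspired by the cycles of Friedmann [8] and Fearnley [7]. Doubly exponential data were used against strong polynomiality by Allamigeon, Benchimol, Gaubert and Joswig [1]. The new ingredient is a device that works for every stepsize and every admissible parameter.

Section 2 isolates the properties of (1) that we need. The example is constructed in Section 3 and examined in Section 4. Section 5 contains the complexity results, and Section 6 discusses their scope.

As to notation, we regard $w=Mx+q$, $y:=x-w$ and $\rho_i:=-\min\{x_i,w_i\}$ as functions of $x$, and we put $\Omega:=\{x\mid\rho\ge0\}$. The point $x^c:=-(M+I)^{-1}q$, where $x+w=0$, is called the *center*. Throughout, $m$ is a sufficiently large integer and $c:=1/(16m)$. We write $a\approx b$ for $a=(1+O(2^{-m}))b$.

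## 2 Properties of the Newton Step

For $\beta\in[0,1]^n$, the equations
$$w_i+\beta_iy_i=\beta_ix_i+(1-\beta_i)w_i=0,\qquad i=1,\dots,n,\tag{2}$$
have a unique solution $z(\beta)$. Indeed, for a P-matrix $M$, the matrix $D_a+D_bM$ is nonsingular whenever $D_a,D_b$ are nonnegative diagonal matrices with positive definite sum [10, Proposition 2.7]. We call $z(\beta)$ a *Newton point*. The Newton points are exactly the points with $x_iw_i\le0$ for all $i$. They form a compact subset of $\Omega$ containing $0$, $x^c$ and $x^*$.

**Lemma 2.1** *Let $x\in\Omega$, and let $\Delta x$ solve (1) with all $\lambda_i\in[0,4-1/m]$. Then $x+\Delta x=z(\beta)$ for some $\beta$ with the following property. If $y_i(x)\ne0$ and $p:=\rho_i(x)/|y_i(x)|$, then*
$$\min\{\tfrac12,\ (1-c)p,\ 2p^2\}\ \ge\ \begin{cases}\beta_i&\text{if }y_i(x)>0,\\ 1-\beta_i&\text{if }y_i(x)<0.\end{cases}\tag{3}$$

**Proof.** We have $a_i,b_i\ge0$ and $a_i+b_i>0$. This is clear for $\lambda_i=0$ and is shown in [10, Section 2] otherwise. Positive homogeneity gives $\varphi_{\lambda_i}(x_i,w_i)=-a_ix_i-b_iw_i$. Hence $x+\Delta x=z(\beta)$ with $\beta_i=a_i/(a_i+b_i)$.

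By symmetry and homogeneity, we may assume $y_i=1$. Put $v:=x_i+w_i=1-2p$, $\ell:=\lambda_i/4\le1-4c$ and $f:=\sqrt{1-\ell+\ell v^2}$. Differentiating $\varphi_{\lambda_i}=\sqrt{(1-\ell)y_i^2+\ell v^2}-v$ yields
$$1-2\beta_i=\frac{1-\ell}{f-\ell v}>0 .$$
If $p<1/2$, then $f\le v+(1-\ell)(1-v^2)/(2v)$. Hence $1-2\beta_i\ge2v/(1+v^2)$ and $\beta_i\le2p^2$. For $p\ge1/2$, the last inequality follows from $\beta_i<1/2$.

These bounds imply $\beta_i\le(1-c)p$ if $p\le(1-c)/2$ or $p\ge1$. In the remaining case, $|v|\le1$ and $f-\ell v\le2$, so that $\beta_i\le(1-2c)/2\le(1-c)p$. □

We call $(x,z(\beta))$ a *Newton pair* if $x\in\Omega$ and (3) holds. The lower bound uses no other property of $\varphi_\lambda$. The next result shows that a residual can drop sharply only in an almost full step.

**Lemma 2.2** *Let $(x,z)$ be a Newton pair and $t\in[0,1]$. Then, for all $i$,*
$$w_i(x)+\beta_iy_i(x)\le-c\rho_i(x),\qquad \rho_i((1-t)x+tz)\ge c(1-t)\rho_i(x).$$
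*In particular, the iteration stays in $\Omega$.*

**Proof.** If $y_i>0$, then $w_i=-\rho_i$ and $\beta_iy_i\le(1-c)\rho_i$. The case $y_i<0$ is symmetric, and the case $y_i=0$ is immediate. The second inequality follows because $w_i+\beta_iy_i$ is affine, vanishes at $z$, and is everywhere at least $-\rho_i$. □

## 3 Construction of the Example

The example has levels $j=1,\dots,m$. A scalar input $u_j$ controls the levels $1,\dots,j$: the value $1$ resets them, and the value $0$ lets them run. Level $j$ consists of two *latches*, whose outputs pass from about $0$ to about $1$ when they close. The first waits until the lower levels have finished, and then resets them. The second waits until the reset is complete, and then lets them run again. A latch recognizes these events by a list of affine functions, called *tests*.

**Scales.** Let $Q:=4^m$ and $Z_0:=2^Q$. At level $j$, we write
$$Z:=Z_{j-1},\quad A:=Z^Q,\quad \varepsilon:=A^{-Q},\quad H:=\varepsilon^{-Q},\quad Z_j:=H^Q,\quad \eta:=\varepsilon/H,\quad \zeta:=H^{-1/2}.$$
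For large $m$, each of $2^m,Z,A,1/\varepsilon,H,Z_j$ exceeds any fixed power of its predecessor. We use this without further comment.

**Latches.** A latch of level $j$ with input $u$ and test list $h_2,\dots,h_K$, where $K\ge1$, consists of $K+1$ pairs $(x_s,w_s)$ and an auxiliary variable $V$. Its output is $o:=V/H$. With
$$h_1:=1-4Zu,\qquad h_{K+1}:=0,\qquad \kappa_s:=Z^{-5(K+1-s)},$$
its equations are
$$y_s=h_s+\kappa_sV\quad(s=1,\dots,K+1),\qquad \sum_{s=1}^{K+1}w_s=u+\varepsilon(o-1).\tag{4}$$
Its *observables* are $V$, $J:=-(w_1+\dots+w_K)$ and $w_{K+1}$.

The latch is *open* at a point if some $y_s$ is negative, and *closed* otherwise. If it is closed at a point of $\Omega$, then all $w_s\le0$ and $V=y_{K+1}\ge0$. Hence, on $\Omega$,
$$\text{a closed latch has input } u\le\varepsilon.\tag{5}$$

**The system.** Below we define lists $B_j(d)$ and $E_j(d)$, for $0\le j<d\le m+1$, which recognize the beginning and the end of a run. Their tests are affine functions of the observables of the levels $1,\dots,j$. The *depth* $d$ controls their accuracy.

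Level $j$ consists of a latch $G$ with input $u=u_j$ and list $E_{j-1}(j)$, and a latch $G'$ with input $u':=1-o$ and list $B_{j-1}(j)$. Primes refer to $G'$. The input of the next lower level is
$$u_{j-1}:=u_j+r,\qquad r:=o-o'.$$
One further pair $(x_0,w_0)$ supplies the top input:
$$w_0=\frac{x_0}{m+2}-1,\qquad u_m:=-w_0 .$$

**The lists.** Let $g(p):=\min\{(1-c/2)p,\,3p^{3/2}\}$. Choose rational numbers with
$$p_0=2^m,\qquad (1+c/4)g(p_l)\le p_{l+1}\le(1+c/3)g(p_l).$$
Then $p_{l+1}\le\min\{(1-c/6)p_l,\,4p_l^{3/2}\}$. At level $j$, let $L$ be the first index with $p_L\le H^{-2}$. We have $L=O(m/c+\log\log H)=O(m^2)$ and $p_{L+d}\ge H^{-3(3/2)^d}\ge H^{-2^m}$.

The *closing tests* of a latch are, in this order,
$$V+4K;\qquad p_l(1+\kappa_KV)-J\quad(l=0,\dots,L+d);\qquad V-\varepsilon/4;\qquad p_lV+w_{K+1}\quad(l=0,\dots,L+d).$$
We call the two indexed families *ladders*.

The lists $B_0(d)$ and $E_0(d)$ are empty. For $j\ge1$, the list $B_j(d)$ consists of

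- (B1) $1-2o$;
- (B2) $1\pm Z_0^d\xi/A^2$ for the six observables $\xi$ of level $j$;
- (B3) the list $B_{j-1}(d)$.

The list $E_j(d)$ consists of

- (E1) $\varepsilon+o'$, $\ \varepsilon+1-o$, $\ \varepsilon+r$, and then $Z^2\pm\xi$ for all observables $\xi$ of lower levels;
- (E2) $f_s+Z^{6s}r$, where $f_1,f_2,\dots$ is the list $E_{j-1}(d)$;
- (E3) the closing tests of $G$;
- (E4) $f_s+Z^{6s}o'$, where $f_1,f_2,\dots$ is the list $B_{j-1}(d)$;
- (E5) the closing tests of $G'$.

Finally, each test of $E_j(d)$ is divided by its *nominal value*. This is its value when both latches have $V=H$ and $J=w_{K+1}=0$, with $\xi=0$ in (E1), $f_s=1$ in (E2) and $f_s=0$ in (E4). All nominal values lie in $[H^{-2^m},H^2]$. Consequently, the absolute values of the coefficients of any test in $B_j(d)$ or $E_j(d)$ sum to at most $Z_j$.

The list $B_j(d)$ has $13j$ tests, and $E_j(d)$ has $O(m^2)$ more tests than $E_{j-1}(d)$. Hence $K=O(m^3)$ for every latch, and the total number of pairs is $n=O(m^4)$. In particular, $1/\kappa_1$ and all multipliers $Z^{6s}$ and $Z_0^d$ are at most $A^{1/100}$.

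We now verify that these equations define a complementarity problem of the required kind.

**Proposition 3.1** *The equations above determine $w=Mx+q$ and all variables $V$ as affine functions of $x$ with rational coefficients. There is a rational positive diagonal matrix $T$ such that $TMT^{-1}$ is positive definite. In particular, $M$ is a P-matrix.*

**Proof.** Delete all constant terms from the equations. Let $N_j$ be the sum of the squares of all $w_s$ and $V$ in the levels $1,\dots,j$. For a latch of level $j$, (4) gives
$$\begin{aligned}\Pi:=\sum_s\frac{x_sw_s}{\kappa_s}&=\sum_s\frac{w_s^2+h_sw_s}{\kappa_s}+V(u+\eta V)\\ &\ge\frac12\sum_sw_s^2+\frac{\varepsilon H}2o^2-A(N_{j-1}+u^2)-\frac{H}{2\varepsilon}u^2 .\end{aligned}$$
Define $\Pi_0:=0$ and $\Pi_j:=H^2(\Pi_{j-1}+\varepsilon\Pi+\varepsilon^4\Pi')$. We claim that $\Pi_j\ge N_j-H^3u_j^2$ for $j\ge1$.

By induction, $\Pi_{j-1}\ge N_{j-1}-3Z(u_j^2+o^2+o'^2)$. Since now $u'=-o$, we obtain
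$$\begin{aligned}H^{-2}\Pi_j\ge{}&(1-2\varepsilon A)N_{j-1}+\frac{\varepsilon^4}2\Big(\sum_sw_s^2+\sum_sw_s'^2\Big)-Hu_j^2\\ &+\Big(\frac{(\varepsilon^2-\varepsilon^3)H}2-4Z\Big)o^2+\Big(\frac{\varepsilon^5H}2-3Z\Big)o'^2 .\end{aligned}$$
The last two coefficients exceed $1$, which proves the claim.

With the value of $H$ at level $m$, define weights $\omega_i$ by
$$\sum_i\omega_ix_iw_i:=\Pi_m+H^3x_0w_0.\tag{6}$$
As $x_0w_0=(m+2)u_m^2$, this sum is at least $N_m+w_0^2$. Hence $x=0$ forces all $w_i$ and $V$ to vanish, so the square system for these unknowns is nonsingular. Conversely, $x$ vanishes if all $w_i$ and $V$ do. Thus (6) is positive for $x\ne0$. Each $\omega_i$ is an integer power of the square number $Z_0$, and we take $T:=\operatorname{diag}(\sqrt{\omega_i})$. □

## 4 Properties of the Test Lists

Consider a latch and a vector $\beta$, and put $\theta:=\eta/(\eta+\sum_s\beta_s\kappa_s)\in(0,1]$. Summing (2) over the latch and using (4), we find at $z(\beta)$ that
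$$o=\theta\Big(1-\frac u\varepsilon\Big)-\frac{\sum_s\beta_sh_s}{H(\eta+\sum_s\beta_s\kappa_s)} .\tag{7}$$
The last term has absolute value at most $\max_s|h_s|/(\kappa_1H)$. By Lemma 2.2, (7) holds with "$\le$" at the first point of a Newton pair.

If some $\beta_s\ge1/2$, then (7) implies that, at $z(\beta)$,
$$|V|\le\frac2{\kappa_1}\Big(1+|u|+\sum_s|h_s|\Big).\tag{8}$$
By (3), this applies whenever the latch is open at the first point of the pair.

**Lemma 4.1** *At every Newton point, all $x_s$, $w_s$ and observables of the levels $1,\dots,j$ are bounded in absolute value by $Z_j(1+|u_j|)$. If $|u_j|\le2$, then both latches of level $j$ satisfy*
$$|h_s|\le\varepsilon^{-3},\qquad |o-\theta(1-u/\varepsilon)|\le\zeta,$$
*and such a latch has $|o|\le\zeta$ if one of its $\beta_s$ is at least $1/2$.*

**Proof.** Put $\mu:=1+|u_j|+|o|+|o'|$. By induction, the tests of both latches are bounded by $Z^3\mu$. Hence (7) gives
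$$|o|\le\frac{1+|u_j|}\varepsilon+\frac{A\mu}H,\qquad |o'|\le\frac{2+|o|}\varepsilon+\frac{A\mu}H .$$
Therefore $\mu\le6\varepsilon^{-2}(1+|u_j|)$. All assertions now follow from (4), (7), (8) and $|x_s|,|w_s|\le|y_s|$. □

A point *satisfies* a test $h$ of $B_j(d)$ or $E_j(d)$ if $h\ge-1/Z_j$. It is *stopped* at $h$ if it satisfies all earlier tests and $h\le1/Z_j$. A Newton pair *stalls* if both of its points are stopped at the same test. Our aim is to exclude stalls. In the proofs we use the tests before division by their nominal values, with the larger tolerance $\nu:=H^2/Z_j$.

We first treat the closing tests. Call a latch of level $j$ *quiet* at a point of $\Omega$ if $|u|\le\zeta$, $|o|\le2$, all $|h_s|\le Z^4$, and
$$V\ge A\qquad\text{or}\qquad |h_s-1|\le2^{-m}\ \text{ for all } s\le K.$$

**Lemma 4.2**

*(a) If a latch is quiet at both points of a Newton pair $(x,z)$, then the pair does not stall at one of its closing tests.*

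*(b) At a quiet point satisfying the closing tests of depth $d$, we have $|o-1|\le(|u|+10/H)/\varepsilon$. The closing tests of smaller depth take their nominal values up to a relative error $H^{-1/4}$.*

**Proof.** We go through the tests in order.

*The test $V+4K$.* If $x$ is stopped here, then $V(x)<0$ and $\beta_{K+1}\ge1/2$. At $z$, either $V\ge A$ or
$$\Big(\eta+\sum_s\beta_s\kappa_s\Big)V=\varepsilon-u-\sum_s\beta_sh_s\ge-\tfrac32K.$$
Hence $V(z)\ge-3K$, and $z$ is not stopped here.

*The first ladder.* We may now assume $V\ge-5K$ at both points. Quietness then gives $y_s\approx1+\kappa_sV>0$ for $s\le K$, so that $J=\sum_{s\le K}\rho_s\ge0$. Put
$$D:=1+\kappa_KV,\qquad p:=J/D,\qquad P:=\sum_{s\le K}\rho_s(x)/y_s(x).$$
From (2) and (3),
$$p(z)=\sum_{s\le K}\beta_s\frac{y_s(z)}{D(z)}\le(1+O(2^{-m}))\min\{K/2,\ (1-c)P,\ 2P^2\}.$$
If $V(x)\le0$, then $P\approx p(x)$. If $V(x)>0$, then $w_{K+1}(x)\le0$, and (4) gives $p(x)\le J(x)\le2\varepsilon$. In this case $P\le2p(x)/\kappa_1$, whence $p(z)\le9p(x)^2/\kappa_1^2\le p(x)^{3/2}$. In both cases,
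$$p(z)\le\min\{K,\ g(p(x))\}.\tag{9}$$

The ladder consists of the tests $D(p_l-p)$, and $D\ge\varepsilon/5$ at both points. Test $0$ exceeds $\nu$ at $z$ because $p_0>2K$. If $x$ satisfies test $l$, then $p(x)\le(1+2^{-m})p_l$, and (9) gives $p(z)\le(1-c/8)p_{l+1}$. So test $l+1$ exceeds $\nu$ at $z$.

*The test $V-\varepsilon/4$.* If $z$ satisfies the first ladder, then $J(z)\le5/H$. By (2) and (4), $(\beta_{K+1}+\eta)V=\varepsilon-u-J$ at $z$. Hence $V(z)\ge\varepsilon/2$.

*The second ladder.* Now $D:=V\ge\varepsilon/5$ at both points. For $p:=-w_{K+1}/V=\rho_{K+1}/y_{K+1}$, we have $p(z)=\beta_{K+1}$. Thus (3) implies (9), and the argument for the first ladder applies. This proves (a).

At a point as in (b), both ratios $p$ lie in $[0,2p_{L+d}]$. Hence $J$ and $-w_{K+1}$ lie in $[0,5/H]$, and (4) gives the bound on $|o-1|$. The last assertion follows from this bound and from $2p_{L+d}/p_l\le8/H$ for $l<L+d$. □

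We say that $u_j$ is *high* if $|u_j-1|\le1/(j+2)$, and *low* if $|u_j|\le1/Z_j$. A point of $\Omega$ is *$j$-initial* of depth $d$ if $u_j$ is high and the point satisfies $B_j(d)$. It is *$j$-final* of depth $d$ if $u_j$ is low and the point satisfies $E_j(d)$. We omit the depth when it is irrelevant.

The following is the main result of this section.

**Proposition 4.3** *Let $0\le j<d\le m+1$.*

*(a) A Newton pair does not stall in $B_j(d)$ if $u_j$ is high at both points. It does not stall in $E_j(d)$ if $u_j$ is low at both points.*

*(b) At a $j$-initial ($j$-final) point of depth $d$, the observables of the levels $1,\dots,j$ are bounded by $Z_j$. For $j<d'<d$, all tests of $B_j(d')$ (of $E_j(d')$) are within $2j/Z_0$ of $1$.*

*(c) Let $j\ge1$. A $j$-initial point is $(j-1)$-initial of the same depth and has $|V|,|V'|\le A^2$. A $j$-final point is $(j-1)$-final of the same depth, has $|o-1|,|o'-1|\le H^{-1/3}$, and both latches of level $j$ are closed there.*

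**Proof.** We use induction on $j$, the case $j=0$ being empty. Let $(x,z)$ be a Newton pair.

*The list $B_j(d)$.* By (5), $G$ is open at $x$. Hence $|o(z)|\le\zeta$, and $z$ is not stopped at (B1).

If $x$ satisfies (B1), then $G'$ is open at $x$ as well, so $|o'(z)|\le\zeta$ and $|u_{j-1}(z)|\le2$. By Lemma 4.1, the tests of both latches are bounded by $Z^3$ at $z$. By (8), the observables of level $j$ are then bounded by $A$ at $z$. So $z$ is not stopped in (B2).

At a point satisfying (B2), these observables are bounded by $2A^2/Z_0^d$, and $u_{j-1}$ is high. Together with the induction hypothesis for (B3), this proves all assertions about $B_j(d)$.

*The tests (E1).* If $x$ is stopped at $\varepsilon+o'$, then $V'(x)<0$. So $G'$ is open at $x$, and $|o'(z)|\le\zeta$. Moreover, Lemma 4.1 gives $-\zeta\le o(z)\le1+2\zeta$. Therefore, at $z$,
$$o'\le\theta'\Big(1-\frac{1-o}\varepsilon\Big)+\zeta\le\theta'\Big(o+\frac{2\zeta}\varepsilon\Big)+\zeta\le o+\frac{3\zeta}\varepsilon .$$
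Thus there is no stall at the first three tests.

A point satisfying them has $r,o'\ge-2\varepsilon$ and $|o|,|o'|,|u_{j-1}|\le2$. The lower observables are then bounded by $3Z$ at $z$, which excludes a stall in the rest of (E1). At any point satisfying (E1), the tests of all lists of level $j-1$, and those of both latches, are bounded by $Z^4$.

*The tests (E2) and (E4).* These have the form $f_s+Z^{6s}v$ with $v\ge-2\varepsilon$ and $|f_s|\le Z^4$. We record two facts.

(i) If a point is stopped at the $s$th of them, then $v\le2Z^{4-6s}$. Consequently $|v|\le2Z^{-2}$, $f_s\le1/Z$, and $f_i\ge-\nu-2Z^{-2}\ge-1/Z$ for $i<s$. So the point is stopped at $f_s$ in the list of level $j-1$.

(ii) If a point satisfies all of them, then either $v\ge A^{-2}$, or $|v|<A^{-2}$ and all $f_s\ge-1/Z$.

For (E2) we have $v=r$. By (i), a stall would be a stall in $E_{j-1}(d)$ with $u_{j-1}$ low, which is impossible.

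Next, $G$ is quiet at every point satisfying (E1) and (E2). In the first case of (ii), $o=r+o'\ge A^{-2}-2\varepsilon$, so $V\ge A$. In the second case, the point is $(j-1)$-final of depth $d>j$, and (b) applies to the list $E_{j-1}(j)$ of $G$. Also, $|h_1-1|\le4Z\zeta$. Lemma 4.2 now excludes a stall in (E3), and it gives $|u'|=|1-o|\le\zeta$ once (E3) is satisfied.

For (E4) we have $v=o'$, and $u_{j-1}$ is high whenever $|v|\le2Z^{-2}$. The same two arguments, with $B_{j-1}$ in place of $E_{j-1}$, exclude a stall in (E4) and show that $G'$ is quiet once (E4) is satisfied. Lemma 4.2 excludes a stall in (E5). This proves (a).

*Final points.* At a $j$-final point, Lemma 4.2 gives $|o-1|,|o'-1|\le H^{-1/3}$. Both latches are therefore closed, and the second case of (ii) holds for (E2). This proves (c) and the bound on the observables.

Now consider depth $d'$. The relative errors are at most $1/Z$ in (E1) and (E4), and at most $H^{-1/4}$ in (E3) and (E5). In (E2) they are at most $2(j-1)/Z_0+2AH^{-1/3}$. This proves (b). □

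## 5 Algorithm and Complexity

The iteration from the introduction reads as follows.

**Algorithm 5.1** *(Newton Method with Free Parameters and Stepsizes)*

*(S.0) Choose $x^0$ and set $k:=0$.*

*(S.1) Choose parameters $\lambda^k_1,\dots,\lambda^k_n$ and generalized gradients. Solve (1) at $x^k$, and put $z^k:=x^k+\Delta x$.*

*(S.2) Choose $t_k\in[0,1]$, set $x^{k+1}:=(1-t_k)x^k+t_kz^k$ and $k\leftarrow k+1$, and go to (S.1).*

For the example of Section 3, a *path* is a sequence $x^0,\dots,x^k$ with $k\le2^m$, generated as in (S.2) from Newton pairs $(x^l,z^l)$. Its *points* are all $x^l$ and $z^l$.

The next lemma says that a latch can close only after some Newton pair has either stalled in its list or satisfied all of it.

**Lemma 5.2** *Suppose that, along a path, a latch of level $j$ is open at $x^0,\dots,x^{k-1}$ and closed at $x^k$. Assume $u(x^0)\ge1/2$ and $|V(x^0)|\le A^2$, and let $-\varepsilon\le u\le2$ and $|h_s|\le Z^3$ at all points. Then $|V|\le A^2$ at all points. Moreover, there are $l<k$ and $s\in\{2,\dots,K+1\}$ such that*
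$$h_i\ge-1/Z\quad(i<s),\qquad h_s\le1/Z\qquad\text{at both }x^l\text{ and }z^l.\tag{10}$$

**Proof.** The bound on $V$ follows from (8) and convexity. Put
$$\Gamma:=\sum_s\max\{-y_s,0\},\qquad R:=u+\varepsilon+\sum_s\rho_s,\qquad \gamma:=\kappa_1Z^{-2}\ge A^{-1/2}.$$
Since $\max\{-y_s,0\}=w_s+\rho_s$, equation (4) gives $|\Gamma-R|\le3\varepsilon$. Thus $R(x^0)\ge1/2$ and $R(x^k)\le3\varepsilon$. By Lemma 2.2,
$$R(x^{l+1})\ge c(1-t_l)R(x^l).$$

Call step $l$ *long* if $1-t_l\le A^{-4}$. In a long step, $|\Gamma(x^{l+1})-\Gamma(z^l)|\le1/A$. If every long step had $\Gamma(z^l)\ge\gamma$, then $R\ge\gamma/2$ would hold after each of them. Counting from the last long step, or from $x^0$ if there is none, we would get
$$R(x^k)\ge\frac\gamma2(cA^{-4})^{k}\ge A^{-5\cdot2^m-1}>3\varepsilon .$$
Hence $\Gamma(z^l)<\gamma$ for some $l<k$.

At this point $z^l$, all $y_i>-\gamma$ and $u\le R\le2\gamma$. Also $\sum_i\beta_iy_i=\varepsilon(1-o)-u\le3\varepsilon$, so every $\beta_iy_i$ is at most $2\gamma$.

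Let $s$ minimize $y_s(x^l)/\kappa_s$. Since the latch is open, $y_s(x^l)<0$. Hence $\beta_s\ge1/2$ and $y_s(z^l)\le4\gamma$. Therefore, at both $x^l$ and $z^l$,
$$\frac{h_i}{\kappa_i}-\frac{h_s}{\kappa_s}=\frac{y_i}{\kappa_i}-\frac{y_s}{\kappa_s}\ge-\frac{5\gamma}{\kappa_1}=-5Z^{-2}\qquad\text{for all } i.$$
Taking $i=K+1$ gives $h_s\le5Z^{-2}$. Taking $i<s$ gives $h_i\ge-Z^{-5}Z^3-5Z^{-2}$. This proves (10). Finally, $s\ne1$ because $h_1(z^l)\ge1-8Z\gamma$. □

An affine function $u$ is called *$\delta$-admissible* along a path if
$$-\delta\le u(z^l)\le u(x^l)+\delta\qquad\text{for all } l<k.$$
If also $u(x^0)\ge-\delta$, then $-\delta\le u\le u(x^0)+2^m\delta$ at all points. A *$j$-run* is a path that starts at a $j$-initial point and along which $u_j$ is $(1/Z_j)$-admissible.

We can now show that each level doubles the number of steps.

**Proposition 5.3** *Let $x^0,\dots,x^k$ be a $j$-run.*

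*(a) If $j\ge1$ and the latch $G$ of level $j$ is closed at $x^k$, then $k\ge2^j$.*

*(b) If $x^k$ is $j$-final, then $k\ge2^{j+1}-1$.*

**Proof.** For $j=0$, assertion (b) holds because $u_0$ cannot be both high and low. Let $j\ge1$.

*Bounds along the run.* We have $|u_j|\le2$ at all points. By Lemma 4.1, Proposition 4.3(b) and convexity, the tests of both latches are bounded by $\varepsilon^{-3}$ at all points. So (7) gives, for either latch,
$$o(x^l)\le\theta\big(1-u(x^l)/\varepsilon\big)+\zeta,\qquad \big|o(z^l)-\theta\big(1-u(z^l)/\varepsilon\big)\big|\le\zeta,$$
with the same $\theta$. Hence, if the input of a latch is $\delta$-admissible, then $1-o$ is $(\delta/\varepsilon+2\zeta)$-admissible.

It follows that $u'$ is $3\zeta$-admissible and that $1-o'$ is $H^{-1/3}$-admissible. Thus $u_j$, $u'$ and $1-o'$ stay in $[-\varepsilon,2]$, and
$$u_{j-1}=u_j-u'+(1-o')\tag{11}$$
is bounded by $5$. Lemma 4.1 and convexity now bound the tests of both latches by $Z^3$. So Lemma 5.2 applies to either latch, up to the first iterate at which it is closed.

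*Proof of (a).* We may assume that $G$ is closed for the first time at $x^k$. By Lemma 5.2, $|V|\le A^2$ throughout. By (5), $G'$ is then open at all iterates, and (8) gives $|V'|\le A^2$. Thus $|r|\le2A^2/H$, and the path is a $(j-1)$-run.

Take $l$ and $s$ as in (10). The inequality $h_1\ge-1/Z$ gives $u_j\le1/(3Z)$, so $u_{j-1}$ is low at $x^l$ and $z^l$. Proposition 4.3(a) forces $s=K+1$. Hence $x^l$ is $(j-1)$-final, and induction yields $k>l\ge2^j-1$.

*Proof of (b).* The latch $G'$ is closed at $x^k$. Lemma 5.2 provides $l<k$ and $s$ such that (10) holds for $G'$. In particular, $u'\le1/(3Z)$ and $|V'|\le A^2$ at $x^l$ and $z^l$.

Then $V(x^l)\ge H/2$, so $G$ is closed at $x^l$, and $l\ge2^j$ by (a). By (5) and admissibility, $u_j\le2\varepsilon$ at $x^l$ and $z^l$. Hence $u_{j-1}$ is high at both points. Proposition 4.3(a) again forces $s=K+1$, so $x^l$ is $(j-1)$-initial.

From $x^l$ on, admissibility gives $-3\zeta\le u'\le1/(2Z)$. By (11), $u_{j-1}$ is therefore $(1/Z)$-admissible on this part of the path. Thus $x^l,\dots,x^k$ is a $(j-1)$-run ending at a $(j-1)$-final point. By induction, $k\ge l+2^j-1\ge2^{j+1}-1$. □

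Our main theorem follows.

**Theorem 5.4** *For every sufficiently large $m$, there is a linear complementarity problem of order $n=O(m^4)$, with rational data and a positive definite (not necessarily symmetric) matrix, that has the following property. Let Algorithm 5.1 start at $0$ or at $x^c$. Then, for all parameters $\lambda_i^k\in[0,4-1/m]$, all generalized gradients and all stepsizes $t_k\in[0,1]$,*
$$\|x^k-x^*\|_\infty>\tfrac12\|x^*\|_\infty\qquad\text{for all } k<2^m.$$

**Proof.** We take the data $(TMT^{-1},Tq)$ from Proposition 3.1. The map $x\mapsto Tx$ preserves (2), (3) and both starting points. We may therefore work with $(M,q)$ and measure errors by $\|T\cdot\|_\infty$.

The starting points are Newton points with all $\beta_i=1$ or all $\beta_i=1/2$. They have $u_m=1$ and $u_m=(m+2)/(m+3)$, respectively, so $u_m$ is high. Suppose that $u_j$ is high at such a point. Lemma 4.1 gives $|o|,|o'|\le\zeta$, so $u_{j-1}$ is high. By Lemma 4.1 and (8), the observables of level $j$ are then bounded by $A$. Hence (B1) and (B2) hold at every level, and $x^0$ is $m$-initial.

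The function $\beta_0x_0+(1-\beta_0)w_0$ is strictly increasing in $x_0$. It is nonpositive at $x^k$, zero at $z^k$, and nonnegative for $x_0=m+2$. Hence $0\le u_m(z^k)\le u_m(x^k)$. By Lemmas 2.1 and 2.2, the iterates form an $m$-run.

By Proposition 5.3(a), the latch $G$ of level $m$ is open for $k<2^m$. Its tests are bounded by $Z^3$, so $V<Z^3/\kappa_1$. Since $x^k\in\Omega$, its last variable satisfies $x_{K+1}\le\max\{V,0\}\le A$.

On the other hand, $(x^*,x^*)$ is a Newton pair with $u_m=0$. By Proposition 4.3(a), $x^*$ is stopped at no test of $E_m(m+1)$, so it is $m$-final. Hence $x_s^*=y_s\approx\kappa_sH$ in both latches of level $m$.

By (6), the corresponding components of $Tx^*$ are $\approx\sqrt{\varepsilon\kappa_s}\,H^2$ for $G$, and at most $2\varepsilon^2H^2$ for $G'$. The components of lower levels are at most $2Z^2H$, and component $0$ is $(m+2)H^{3/2}$. Thus $\|Tx^*\|_\infty$ is attained at the last variable of $G$. This variable is $\approx H$ at $x^*$ and at most $A$ at $x^k$. □

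The method of [10] replaces the Newton direction by a gradient direction if a descent test fails. For $\Psi_\lambda=\frac12\|\Phi_\lambda\|^2$ with $\Phi_\lambda=(\varphi_\lambda(x_i,w_i))_i$, the test reads $\nabla\Psi_\lambda(x)^T\Delta x\le-\alpha\|\Delta x\|^\sigma$, where $\alpha>0$ and $\sigma>2$ are fixed. This safeguard does not affect the bound.

**Corollary 5.5** *After $q$ is multiplied by a sufficiently small $\tau>0$, the conclusion of Theorem 5.4 holds for Algorithm 4.1 of [10], with any dynamic choice of $\lambda\in(0,4-1/m]$ and any line search returning stepsizes in $[0,1]$. This includes the parameter rule of [10, Section 5].*

**Proof.** The matrices in (2) have uniformly bounded inverses, and $|w_i+\beta_iy_i|\le\rho_i$ at the iterates. Moreover, $(1-\lambda/4)|\min\{a,b\}|\le|\varphi_\lambda(a,b)|$ by [10, Lemma 3.6]. Hence $\|\Delta x\|\le C\|\Phi_\lambda(x)\|$ with $C$ independent of $\lambda$ and $\tau$.

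As long as only Newton steps are taken, the iterates lie in the convex hull of the Newton points, so $\|\Delta x\|=O(\tau)$. Since $\nabla\Psi_\lambda(x)^T\Delta x=-\|\Phi_\lambda(x)\|^2$ by [10, Theorem 3.1], the test always holds for small $\tau$. Theorem 5.4 is invariant under this scaling. □

Finally, we show that the parameter interval in Theorem 5.4 cannot be enlarged to $[0,4]$. The function $\varphi_4(a,b)=|a+b|-a-b$ is not an NCP-function. We use it only where $a+b=0$, with the generalized gradient $(-1,-1)$. For $a\ne0$, this is the limit of $\nabla\varphi_\lambda(a,-a)$ as $\lambda\to4$. The argument is in the spirit of parametric principal pivoting [4].

**Theorem 5.6** *For every P-matrix $M$ and every $q$, there are parameters $\lambda_i^k\in\{0,4\}$, generalized gradients and stepsizes in $(0,1]$ with which Algorithm 5.1 leads from $x^c$ to $x^*$ in at most $n$ steps.*

**Proof.** For each $i$, let $v_i$ be one of the functions $x_i,w_i$ that vanishes at $x^*$. For an index set $S$ and $\tau\ge0$, define $x(S,\tau)$ by
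$$v_i=-\tau\quad(i\in S),\qquad x_i+w_i=0\quad(i\notin S).$$
This point is unique and affine in $\tau$.

We construct the iterates backwards. Start with $S_0:=\{1,\dots,n\}$ and $\tau_0:=0$, so that $x(S_0,\tau_0)=x^*$ and $x+w\ge0$. Given $S_l\ne\emptyset$, let $\tau_{l+1}$ be the smallest $\tau\ge\tau_l$ for which $x_i+w_i$ vanishes at $x(S_l,\tau)$ for some $i\in S_l$. Such a value exists, since otherwise we would obtain an unbounded ray of Newton points. Remove these indices from $S_l$ to get $S_{l+1}$. Then $x(S_{l+1},\tau_{l+1})=x(S_l,\tau_{l+1})$. After at most $n$ rounds, the set is empty and the point is $x^c$.

Each round with $\tau_{l+1}>\tau_l$ is reversed by one step. At $x(S_l,\tau_{l+1})$, the value $v_i$ is the strictly smaller one of $x_i,w_i$ for every $i\in S_l$. Choose $\lambda_i=0$ on $S_l$ and $\lambda_i=4$ elsewhere. The Newton point is then $x(S_l,0)$, and the stepsize $1-\tau_l/\tau_{l+1}$ leads to $x(S_l,\tau_l)$. □

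## 6 Concluding Remarks

For the same problem and the same starting point $x^c$, the best choice of parameters and stepsizes needs at least $2^m$ steps with parameters in $[0,4-1/m]$, but only $O(m^4)$ steps with parameters in $[0,4]$. The short sequence is built from the solution, so it does not provide an efficient algorithm. The lower bound uses only (3). It therefore also covers methods that switch between other positively homogeneous NCP-functions with this property.

Several questions remain open. Our construction uses numbers with $2^{\Theta(m^2)}$ digits and a nonsymmetric matrix, and we do not know whether data of polynomial length or symmetric matrices suffice. We have not treated stepsizes larger than one. Nor do we know whether a single parameter, common to all components and arbitrarily close to $4$, always admits a sequence of polynomial length.
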